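\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\ad}{\operatorname{ad}}

\title{Recovering Stochastic Recurrent Neural Networks\\ from Their Nonequilibrium Response}
\author{Claude}
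\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Response theory computes the mean output of a stochastic recurrent neural network (SRNN) from its hidden dynamics. We prove the converse. Among SRNNs with an invertible, strongly connected weight matrix, any nonzero mean response of one scalar output to small inputs determines the number of neurons and every parameter, including the noise covariance, up to renumbering and sign changes. The readout and the initial law are unknown and nonparametric, and they too are determined when the network has no symmetry. In that case the mean response determines all fluctuations, however far the network is from equilibrium. No genericity is assumed, and the statement is false without noise. An SRNN of any other size or architecture can reproduce the response only if it contains the same recurrent weights. We also prove that the hierarchy of response kernels typically closes: the kernels up to first order in a transient, or up to second order in the steady state, determine all the others and hence the network.

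\medskip
\noindent{\bf Keywords:} Recurrent Neural Networks, Nonequilibrium Response Theory, Volterra Series, Identifiability, Minimal Realization
\end{abstract}

\tableofcontents

\section{Introduction}

A noisy dynamical system, whether a neural circuit or a trained model, is often studied by stimulating it and averaging its reaction over many trials. Only a few variables are recorded, and the averaging discards their fluctuations. One might expect such data to say little about the mechanism behind them.

For stochastic recurrent neural networks (SRNNs), Lim \cite{lim} studied the forward problem. He expanded the mean output in a Volterra series whose kernels are computed from the unperturbed hidden dynamics, and proposed these kernels as a way to understand how a network processes its input. How far this proposal can go depends on two questions:
\begin{itemize}
\item[(Q1)] {\it Do the response kernels determine the network that produced them?}
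\item[(Q2)] {\it How many of the infinitely many kernels are needed?}
\end{itemize}
We answer (Q1) affirmatively for all responsive networks that satisfy a rank condition and a connectivity condition. For (Q2), we show that for typical networks the kernels of order at most two suffice.

Section \ref{sec:srnn} presents the model, earlier work and our contributions. Section \ref{sec:ideas} defines the kernels and explains the ideas informally. The results are stated in Section \ref{sec:main}, and Section \ref{sec:concl} concludes. All proofs are in the Supplementary Material ({\bf SM}).

\section{Stochastic Recurrent Neural Networks (SRNNs)}\label{sec:srnn}

\subsection{Model}

\begin{defn}[SRNNs]
A \emph{network} with $n$ neurons, state space $\RR^d$ and continuous deterministic input $u_t\in\RR^m$ is the equation
\begin{equation}\label{sde}
dh_t=\big(-\Gamma h_t+V a(Wh_t+b)+Cu_t\big)\,dt+\sigma\,dB_t .
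\end{equation}
Here $B$ is a Brownian motion, the activation $a$ acts componentwise, $V\in\RR^{d\times n}$ and $W\in\RR^{n\times d}$. We put $\Sigma=\sigma\sigma^T$. An \emph{SRNN} $\cS$ is a network together with a readout $f:\RR^d\to\RR$ and a law $\rho$ for $h_0$, which is independent of $B$. Its \emph{output functional} is
\[
F_t[u]=\EE f(h_t),\qquad t\ge0 .
\]
The SRNN is \emph{standard} if $d=n$ and $V=I$.
\end{defn}

Standard SRNNs are the model of \cite{lim}. A general $V$ also covers Hopfield networks, low-rank networks in latent coordinates, and neural SDEs whose drift has one hidden layer.

We write $v_j$ for the columns of $V$, $w_j$ for the rows of $W$, and $z_j(x)=w_j\cdot x+b_j$. The \emph{recurrent weights} are $J_{lk}=w_l\cdot v_k$, and the \emph{connection graph} has an edge $k\to l$ when $J_{lk}\neq0$. In a standard SRNN, $J=W$. Primes refer to a second SRNN $\cS'$.

\subsection{Related Work}

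Response theory usually goes from the dynamics to the response. Chen and Jia \cite{chenjia} gave a rigorous linear theory for diffusions, and Lim \cite{lim} treated all orders for SRNNs. Higher-order fluctuation-response relations appear, for example, in \cite{lippiello,basu}. These works express the kernels through correlations that involve the hidden state. The effect of noise on training is studied in \cite{noisy}.

The closest results to ours concern noiseless networks. Albertini and Sontag \cite{as} proved that the input-output map of a recurrent network with a linear readout determines its weights, under genericity conditions. Defourneau and Petreczky \cite{dp} gave sufficient conditions for minimality through rational systems. For feedforward networks, identifiability was established by Sussmann \cite{suss92}, Fefferman \cite{feff}, and Vla\v{c}i\'c and B\"olcskei \cite{vb}.

Those arguments, like the uniqueness theorem for minimal nonlinear realizations \cite{suss77}, use an output that is a function of a finite-dimensional state. The mean output of an SRNN is instead a function of the law of $h_t$. Stochastic realization theory, for which see \cite{vr}, starts from the output process itself, which is more information than its mean. We know of no earlier theorem that recovers a hidden nonlinear diffusion from the mean response of one unknown observable.

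Several ideas in our proofs have precedents. Selecting an interaction by making the phases of all others oscillate is the phase matching of nonlinear spectroscopy \cite{mukamel}. Higher-order response is an established tool in inverse problems \cite{klu}. Randomness is known to separate the nodes that a graph neural network would otherwise confuse \cite{abboud}. Generic simplicity of eigenvalues is classical for self-adjoint operators \cite{uhl}. Our generators need not be self-adjoint, and we use analytic perturbation theory \cite{kato} and a completeness theorem of Keldysh type \cite{ds}.

\subsection{Main Contributions}
\begin{itemize}
\item[(1)] We show that the mean response is a complete invariant of an irreducible, responsive SRNN. Every SRNN with the same response contains its recurrent weights (Theorem \ref{thm:contain}). Its network is the unique minimal realization, and we describe exactly which readouts and initial laws give the same response (Theorem \ref{thm:unique}). In contrast to \cite{as}, equal weights and symmetries are allowed, and the readout is any bounded continuous function. A consequence is that response determines fluctuations (Corollary \ref{cor:fluct}).
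\item[(2)] We show that, under a nonresonance condition, the kernels of order at most one in a transient, or at most two in the steady state, determine all kernels (Theorem \ref{thm:close}). We prove that the condition holds for typical weights, even if only one neuron is stimulated and only one is recorded (Theorem \ref{thm:typical}).
\end{itemize}

\section{Inverse Response Theory of SRNNs}\label{sec:ideas}

\subsection{Preliminaries and Notation}

Let $\partial_j=v_j\cdot\nabla$, and let $N_i=c_i\cdot\nabla$, where $c_i$ is the $i$th column of $C$. At zero input the process has generator
\[
L=\tfrac12\operatorname{tr}(\Sigma\nabla^2)-\Gamma x\cdot\nabla+\sum_{j=1}^n a(z_j)\partial_j
\]
and transition semigroup $P_t$. The input adds $\sum_i u^i_tN_i$ to $L$. For $k\geq0$ and $t_0,\dots,t_k>0$, the \emph{response kernels of order $k$} are
\begin{equation}\label{kernels}
R^{(k)}_{i_1\dots i_k}(t_0,\dots,t_k)=\int P_{t_0}N_{i_1}P_{t_1}\cdots N_{i_k}P_{t_k}f\,d\rho .
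\end{equation}
These are the response functions of \cite{lim}, written in terms of time increments. We use the notation $\ad(A)D=AD-DA$ and $e_\xi(z)=e^{\ii\xi z}$.

\subsection{Key Ideas and Formal Derivations}

This subsection is informal and is not used in the proofs. Take $m=1$ and $C=c$.

If two SRNNs have the same kernels, then every product of the operators $L$ and $N$ has the same expectation in both. Among the combinations of such products are
\[
\ad(N)^qL=\sum_j(w_j\cdot c)^q\,a^{(q)}(z_j)\partial_j,\qquad q\ge2 .
\]
Varying $q$ separates neurons with different input gains $w_j\cdot c$. A set $K$ of neurons with equal gain can only be driven collectively, through $X(\xi)=\sum_{j\in K}e^{\ii\xi z_j}\partial_j$. In a noiseless network these neurons may move in synchrony, and then nothing separates them.

With noise, the state has a smooth density. In the product $X(s)\,D\,X(-s)$, a term involving two different neurons carries the phase $e^{\ii s(z_j-z_k)}$, and its expectation vanishes as $s\to\infty$. The terms with $j=k$ remain. In effect one obtains an experiment in which a \emph{single} neuron is stimulated repeatedly, summed over the choice of that neuron. This neuron acts as a new input, so the argument spreads along the edges of the graph. Once all neurons are reached, the parameters can be read from algebraic relations such as $[\partial_k,z_l\partial_l]=J_{lk}\partial_l$.

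For (Q2), expand formally in eigenfunctions of $L$. Suppose that the eigenvalues are simple and all appear in $R^{(0)}$. Then $R^{(1)}$ reveals the whole matrix of $N$ in the eigenbasis, and the higher kernels follow by matrix multiplication. In finite dimensions this is linear algebra. Here the eigenfunctions need not form a basis. Moreover, to prove typical simplicity by deforming a linear network, we must exclude eigenvalues that come in from infinity.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

SRNNs that are compared share the activation $a$ and the input dimension $m$. The following assumption is in force throughout.

\begin{ass}\label{ass}\hfill
\begin{itemize}
\item[(a)] The activation $a$ is real and odd, and extends to a bounded holomorphic function on a strip around $\RR$. Its derivative is integrable and has a positive Fourier transform $\kappa$. For every $r>1$, the ratio $\kappa(r\xi)/\kappa(\xi)$ decays at least exponentially as $|\xi|\to\infty$.
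\item[(b)] The eigenvalues of $\Gamma$ have positive real parts, and $\Sigma$ is positive definite.
\item[(c)] The readout $f$ is bounded and continuous, and $\rho$ has moments of all orders.
\end{itemize}
\end{ass}

Part (a) holds for $\tanh$, $\arctan$ and $\operatorname{erf}$, where $\kappa(\xi)$ is $\pi\xi/\sinh(\pi\xi/2)$, $\pi e^{-|\xi|}$ and $2e^{-\xi^2/4}$ respectively. Logistic networks can be rewritten as $\tanh$ networks. Part (c) allows a deterministic initial state. It also allows the unique invariant law $\rho_\infty$. We do not need the confinement of trajectories to a compact set that is assumed in \cite{lim}.

\begin{defn}
A network is \emph{trimmed} if all $v_j$ and $w_j$ are nonzero and $z_j\ne\pm z_k$ for $j\neq k$. It is \emph{irreducible} if it is trimmed, $V$ and $W$ have rank $d$, and the connection graph is strongly connected. An SRNN is \emph{responsive} if some kernel of order $k\geq1$ is not identically zero.
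\end{defn}

Any SRNN can be trimmed without changing its output. One merges duplicate neurons, deletes those with $v_j=0$, and absorbs those with $w_j=0$ in a shift of the origin. A standard network is irreducible exactly when $W$ is invertible and its graph is strongly connected.

\begin{defn}
A \emph{relabeling} permutes the neurons and replaces some pairs $(v_j,z_j)$ by $(-v_j,-z_j)$. It does not change \eqref{sde}. An \emph{isomorphism} from a primed network to an unprimed one with equally many neurons is an invertible linear map $A$ such that, after a relabeling,
\[
A\Gamma'=\Gamma A,\qquad AC'=C,\qquad A\Sigma'A^T=\Sigma,\qquad Av_j'=v_j,\qquad z_j\circ A=z_j' .
\]
The isomorphisms of a network with itself form its \emph{symmetry group} $G$.
\end{defn}

An isomorphism maps solutions of one equation to solutions of the other, in law and for every input. The group $G$ is finite for an irreducible network, and it is trivial if the $|b_j|$ are distinct and nonzero.

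\subsection{Identifying SRNNs from Their Output Functionals}

We first record that the kernels can be measured with small inputs.

\begin{prop}\label{prop:kernels}
The kernels \eqref{kernels} are well defined and continuous. If, for each $t$, $F_t[u]=F'_t[u]$ for all $u$ in a neighborhood of $0$ in $C([0,t],\RR^m)$, then $\cS$ and $\cS'$ have the same kernels.
\end{prop}

The first theorem puts no restriction on the size or the connectivity of $\cS'$.

\begin{thm}[The response certifies the circuit]\label{thm:contain}
Let $\cS$ be irreducible and responsive, and let $\cS'$ be any trimmed SRNN with the same kernels. Then $n'\geq n$, $d'\geq d$ and, after a relabeling of $\cS'$,
\[
J'_{lk}=J_{lk},\qquad C'^{\,T}w'_l=C^Tw_l\qquad(1\le k,l\le n).
\]
\end{thm}

The second theorem answers (Q1).

\begin{thm}[Uniqueness]\label{thm:unique}
Let $\cS$ be irreducible and responsive. Suppose that $\cS'$ is irreducible, or that $n'\le n$ and $d'\leq d$. The following are equivalent.
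\begin{itemize}
\item[(a)] $\cS$ and $\cS'$ have the same kernels.
\item[(b)] $F_t[u]=F'_t[u]$ for all $t$ and all $u$.
\item[(c)] The networks are isomorphic and, once they are identified, $f(0)=f'(0)$ and
\begin{equation}\label{sym}
\sum_{A\in G}\big(f(A^{-1}y)-f(0)\big)A_*\rho=\sum_{A\in G}\big(f'(A^{-1}y)-f'(0)\big)A_*\rho'\qquad\text{for all }y\in\RR^d .
\end{equation}
\end{itemize}
Here $A_*\rho$ is the image of $\rho$ under $A$. If $G$ is trivial, the conditions on readouts and initial laws in (c) say that $f=f'$ and $\rho=\rho'$.
\end{thm}

\begin{cor}[Standard SRNNs]\label{cor:standard}
Let two responsive standard SRNNs have invertible weight matrices with strongly connected graphs. If their mean outputs agree for small inputs, then $n'=n$, and there is a signed permutation matrix $A$ with
\[
W=AW'A^T,\quad b=Ab',\quad \Gamma=A\Gamma'A^T,\quad C=AC',\quad \Sigma=A\Sigma'A^T .
\]
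\end{cor}

\begin{cor}[Response determines fluctuations]\label{cor:fluct}
Let two irreducible, responsive SRNNs have the same kernels. Then their stationary unperturbed hidden processes are linear images of each other in law. In particular, they have the same entropy production rate. If $G$ is trivial, then for every input the output processes $(f(h_t))_{t\ge0}$ and $(f'(h'_t))_{t\ge0}$ have the same law.
\end{cor}

\begin{rmk}[Noise is necessary]
Let $M$ be the adjacency matrix of a connected $k$-regular graph. Consider the standard network with $W=\frac12I+\frac1{4k}M$, $\Gamma=I$, $b=0$ and $C=(1,\dots,1)^T$. Take $h_0=0$ and $f(x)=a(x_1)$. If $\sigma=0$, every coordinate solves $\dot x=-x+a(3x/4)+u$, so all regular graphs of all sizes give the same output. If $\Sigma>0$, however small, the SRNN is responsive because $R^{(1)}(0+,0+)=a'(0)>0$. By Corollary \ref{cor:standard}, the mean output of one neuron then determines the graph up to isomorphism.
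\end{rmk}

\begin{rmk}[The hypotheses on $W$ cannot be dropped]
For two uncoupled neurons with an additive readout, the output does not depend on the correlation between their noises. If $\Gamma=I$, $W$ is singular and $f$ is a function of $Wx$, the output is unchanged when a vector in $\ker W$ is added to a column of $C$.
\end{rmk}

\subsection{Closing the Response Hierarchy}\label{sec:close}

In this subsection $m=1$, $C=c$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ and $\Sigma$ are diagonal. Let $\nu_0$ be the Gaussian invariant law of the linear network obtained by setting $V=0$. On $\cH=L^2(\nu_0)$ the operator $L$ has compact resolvent (Section \ref{sec:spec}). Let $E_\lambda$ be its spectral projection at the eigenvalue $\lambda$.

\begin{defn}
An SRNN is \emph{nonresonant} if every eigenvalue of $L$ is algebraically simple and one of the following holds.
\begin{itemize}
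\item[(T)] (Transient.) $\rho=\delta_{h_0}$, and $(E_\lambda f)(h_0)\neq0$ for every eigenvalue $\lambda$.
\item[(S)] (Steady state.) $\rho=\rho_\infty$, and $\int NE_\lambda f\,d\rho_\infty\ne0$ for every eigenvalue $\lambda\neq0$.
\end{itemize}
\end{defn}

\begin{thm}[Closure]\label{thm:close}
Two nonresonant SRNNs, possibly of different sizes, have the same kernels of all orders in each of the following cases.
\begin{itemize}
\item[(a)] Both are of type (T), and they share $R^{(0)}$ and $R^{(1)}$.
\item[(b)] Both are of type (S), and they share $R^{(0)}$, $R^{(1)}$ and $R^{(2)}$.
\end{itemize}
\end{thm}

\begin{thm}[Nonresonance is typical]\label{thm:typical}
Let $d=n$. Fix $\Sigma$, a vector $c\neq0$, and leak rates $\gamma_1,\dots,\gamma_n$ that are linearly independent over $\mathbb Q$. Take $V=\epsilon I$ and $f=a(z_1)$. For Lebesgue-almost every $(W,b)$, the following holds for all real $\epsilon$ outside a countable set. The network is irreducible and $G$ is trivial. The SRNN is responsive and nonresonant for $\rho=\rho_\infty$, and also for $\rho=\delta_{h_0}$ with almost every $h_0$.
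\end{thm}

Dividing the state by $\epsilon$ makes these SRNNs standard, and $c$ may be a coordinate vector. Theorems \ref{thm:unique}--\ref{thm:typical} therefore answer (Q2) as follows. Stimulate one neuron and record the mean activity of one neuron. Within this typical class, the unperturbed transient and its \emph{linear} response determine the size of the network, all its parameters and its initial state. In the steady state, the mean activity and its linear and quadratic responses determine the network.

\section{Conclusion}\label{sec:concl}

For an irreducible, responsive SRNN, averaging the output loses nothing about the network. The kernels of \cite{lim} determine its unique minimal realization, and typically the kernels of order at most two already do. The noise removes the ambiguities that synchrony causes in deterministic networks.

These are uniqueness theorems for exact data, and they give no stability estimate or sample complexity. They require a bounded readout, and Theorem \ref{thm:close} requires nonresonance of both SRNNs. We do not know whether the steady-state linear response alone identifies a typical network.

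\newpage
\appendix
\section*{\centering Supplementary Material ({\bf SM})}

\section{Preliminaries and Mathematical Formulation}

\subsection{Smoothing by the Noise}

Let $\cO$ denote the smooth complex functions whose derivatives of all orders $\geq0$ grow at most polynomially. Let $\cO_b$ denote the functions that extend to bounded holomorphic functions on some tube $|\operatorname{Im}x|<\delta$. By Cauchy's estimates, $\cO_b$ is closed under differentiation. The pairing $\langle\nu,g\rangle=\int\nu g\,dx$ is bilinear, and $D^*$ is the formal transpose of $D$.

The noise is additive, and the unperturbed drift $\beta$ has bounded derivatives of every positive order. Hence, for $g\in C_b^\infty$, the function $P_tg$ solves the backward equation. Its spatial derivatives are jointly continuous, and they are bounded locally uniformly in $t\ge0$.

\begin{lem}\label{lem:smooth}
For $t>0$, $P_t$ maps bounded continuous functions into $\cO_b$, and $\rho P_t$ has a Schwartz density.
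\end{lem}

\begin{proof}
We use the standard Girsanov shift, and may take $\sigma=\Sigma^{1/2}$. Let $h$ be the unperturbed process and let $\chi:[0,t]\to[0,1]$ be smooth. Put
\[
\vartheta_s=\sigma^{-1}\big(\beta(h_s+\chi_sy)-\beta(h_s)-\dot\chi_sy\big),\qquad
M(y)=\exp\Big(\int_0^t\vartheta\cdot dB-\frac12\int_0^t\vartheta\cdot\vartheta\,ds\Big).
\]
For real $y$, Girsanov's theorem applied to $h_s+\chi_sy$ gives
\[
P_tg(x+\chi_0y)=\EE_x[g(h_t+\chi_ty)M(y)].
\]
For complex $y$ in a small ball, $\vartheta$ is holomorphic in $y$ and bounded by a deterministic constant. So $M(y)$ is holomorphic with values in $L^2$, with a radius and a bound that do not depend on $x$. The choice $\chi_0=1$, $\chi_t=0$ proves the first claim.

The choice $\chi_0=0$, $\chi_t=1$ gives $\EE g(h_t-y)=\EE[g(h_t)M(y)]$. Differentiate at $y=0$. Since $h_t$ has all moments, every distributional derivative of its law is a measure with all absolute moments finite. The Fourier transform of the law is therefore a Schwartz function.
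\end{proof}

\subsection{Spectral Theory of the Generator}\label{sec:spec}

We work in the setting of Section \ref{sec:close}. Write $L=L_0+\cV$ with $\cV=\sum_ja(z_j)\partial_j$. The Ornstein--Uhlenbeck operator $L_0$ is self-adjoint on $\cH$. The Hermite polynomials $H_\alpha$ form an orthogonal eigenbasis, with eigenvalues $-\alpha\cdot\gamma$. Its Dirichlet form gives
\begin{equation}\label{subord}
\|\cV g\|+\|Ng\|\le C_0\|(-L_0)^{1/2}g\| .
\end{equation}
Hence $\|\cV(\zeta-L_0)^{-1}\|=O(|\zeta|^{-1/2})$ in every sector $|\arg\zeta|\le\pi-\eta$.

For each $\epsilon\in\CC$, a Neumann series now shows that $L_\epsilon=L_0+\epsilon\cV$ is closed on $D(L_0)$, with resolvent $O(|\zeta|^{-1})$ for large $\zeta$ in these sectors. The resolvent lies in the Schatten class $\mathfrak S_p$ for $p>d$. In particular, $L$ generates an analytic semigroup, and $Ne^{tL}$ is bounded for $t>0$. On bounded continuous functions $e^{tL}=P_t$, because both are given by the Dyson series around $e^{tL_0}$. Eigenfunctions of $L$ are real analytic by elliptic regularity.

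For $\delta>0$, the functional $g\mapsto P_\delta g(h_0)$ is bounded on $\cH$, locally uniformly in $h_0$. This follows from Girsanov's theorem and the Cauchy--Schwarz inequality, since the Ornstein--Uhlenbeck transition law has a bounded density with respect to $\nu_0$.

If the eigenvalue $0$ is algebraically simple, then $E_0g=\int g\,d\rho_\infty$. Indeed, $E_0$ is integration against an invariant signed measure of mass one, and this measure must be $\rho_\infty$. So integration against $\rho_\infty$ is then bounded on $\cH$.

We use two known results.

\begin{thm}[{\cite[Corollary XI.9.31]{ds}}]\label{thm:ds}
Let a closed, densely defined operator on a Hilbert space have resolvent in $\mathfrak S_p$. Suppose that finitely many rays divide the plane into angles smaller than $\pi/p$, and that on each ray the resolvent exists and is $O(|\zeta|^{-1})$ for large $|\zeta|$. Then the generalized eigenvectors span a dense subspace.
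\end{thm}

\begin{thm}[{\cite[Sections VII.1--2]{kato}}]\label{thm:kato}
Let $\lambda_0$ be an eigenvalue of $L_{\epsilon_0}$. Near $(\epsilon_0,\lambda_0)$, the eigenvalues of $L_\epsilon$, counted with algebraic multiplicity, are the roots of a monic polynomial whose coefficients are holomorphic in $\epsilon$. A simple eigenvalue is holomorphic in $\epsilon$, and so is its projection, as a map from $\cH$ to $D(L_0)$.
\end{thm}

\section{Proofs of the Main Results}

\subsection{Auxiliary Lemmas}\label{sec:aux}

Let $\cS$ and $\cS'$ be trimmed, and let $\cS$ be irreducible with $C\ne0$. We work on the disjoint union $\mathbb X=\RR^d\sqcup\RR^{d'}$. On $\mathbb X$, the symbols $L,N_i,P_t,f$ denote the objects of $\cS$ on the first component and those of $\cS'$ on the second.

Each neuron $j$ of either network gives two \emph{signed neurons} $\pm j$, with $z_{-j}=-z_j$ and $v_{-j}=-v_j$. Within one network, distinct signed neurons have distinct functions $z_j$. For $\phi\in\cO(\RR)$, let
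\[
Y_j(\phi)=\phi(z_j)\partial_j
\]
on the component of $j$, and $Y_j(\phi)=0$ on the other component. We set $J_{jk}=0$ for neurons in different networks.

Let $\cG\subset\cO_b(\mathbb X)$ be the span of the functions $P_{t_0}N_{i_1}P_{t_1}\cdots N_{i_k}P_{t_k}f$, with $k\geq0$ and all times positive. Let $\cG^\perp$ be the space of Schwartz functions on $\mathbb X$ that annihilate $\cG$. Define $\cA$ as the set of differential operators $D$ on $\mathbb X$, with coefficients in $\cO$, such that
\[
\langle\nu,Dg\rangle=0\qquad\text{for all }\nu\in\cG^\perp,\ g\in\cG .
\]
The condition says that $D^*\cG^\perp\subset\cG^\perp$. Hence $\cA$ is a unital algebra.

\begin{lem}\label{lem:alg}\hfill
\begin{itemize}
\item[(a)] $L$ and the $N_i$ belong to $\cA$.
\item[(b)] Let $Z_r\in\cA$ be real vector fields with coefficients in $\cO_b$. If they converge locally uniformly to a vector field $Z$ with coefficients in $\cO_b$, then $Z\in\cA$.
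\item[(c)] Let $D(\phi)$ be a finite sum of terms $D_1\phi(z_j)D_2$, where $D_1,D_2$ are differential operators with coefficients in $\cO$. If $D(e_\xi)\in\cA$ for all real $\xi$, then $D(\phi)\in\cA$ for all $\phi\in\cO(\RR)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\nu\in\cG^\perp$ and $g\in\cG$.

(a) Both $(P_tg-g)/t$ and $P_tN_ig$ lie in $\cG$. Pair them with $\nu$ and let $t\to0$.

(b) Let $\Phi^r_s$ be the flow of $Z_r$. From every real point, it extends to complex times in a disc of fixed radius, and it stays in a tube on which $g$ is bounded and holomorphic. So $s\mapsto\langle\nu,g\circ\Phi^r_s\rangle$ is real analytic on $\RR$. Its derivatives at $0$ are $\langle\nu,Z_r^kg\rangle=0$, so it vanishes.

Since $Z$ is bounded and Lipschitz, Gronwall's inequality shows that $\Phi_s^r$ converges pointwise to the flow $\Phi_s$ of $Z$. Since $g$ is bounded, dominated convergence gives $\langle\nu,g\circ\Phi_s\rangle=0$. Differentiate at $s=0$.

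(c) We have $\langle\nu,D(\phi)g\rangle=\int\phi\,d\omega$ for a complex measure $\omega$ on $\RR$ with all absolute moments finite. Its Fourier transform vanishes, so $\omega=0$.
\end{proof}

\begin{lem}[Separation of gains]\label{lem:gain}
Let $\tau$ range over a finite set of positive numbers, and let $Z_\tau(\phi)=\sum_jm_j^\tau Y_j(\phi)$ with real weights $m^\tau_j$. Suppose that $\sum_\tau\tau^qZ_\tau(a^{(q)})\in\cA$ for every $q\geq2$. Then $Z_\tau(\phi)\in\cA$ for each $\tau$ and all $\phi\in\cO(\RR)$.
\end{lem}

\begin{proof}
We claim that the tuples $(\tau^qa^{(q)})_\tau$, $q\geq2$, span a dense subspace of the tuples of real continuous functions, for locally uniform convergence. If not, the Hahn--Banach theorem gives compactly supported measures $\omega_\tau$, not all zero, with $\sum_\tau\tau^q\int a^{(q)}d\omega_\tau=0$ for all $q\ge2$. The real analytic function
\[
s\longmapsto\sum_\tau\tau\int a'(z+\tau s)\,\omega_\tau(dz)
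\]
is then constant. It is integrable, so it is zero. Taking Fourier transforms,
\[
\sum_\tau\kappa(\xi/\tau)\int e^{\ii\xi z/\tau}\omega_\tau(dz)=0 .
\]
Let $\tau_*$ be the largest $\tau$ with $\omega_\tau\neq0$, and divide by $\kappa(\xi/\tau_*)$. By Assumption \ref{ass}(a), the Fourier transform of $\omega_{\tau_*}$ decays exponentially. So $\omega_{\tau_*}$ has a real analytic density. It also has compact support, so it vanishes. This contradiction proves the claim.

Now approximate the tuple that equals $\cos(\xi z)$ or $\sin(\xi z)$ at one index $\tau$ and zero at the others. Lemma \ref{lem:alg}(b) gives $Z_\tau(e_\xi)\in\cA$, and Lemma \ref{lem:alg}(c) completes the proof.
\end{proof}

Call a set $K$ of signed neurons \emph{addressable} if $X_K(\phi)=\sum_{j\in K}Y_j(\phi)$ belongs to $\cA$ for all $\phi\in\cO(\RR)$. Such a set may contain neurons of both networks. If $K$ is addressable, so is $-K$, as one sees by replacing $\phi(z)$ with $-\phi(-z)$.

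\begin{lem}[Phase matching]\label{lem:phase}
Let $K_1,\dots,K_p$ be addressable, and let $l_1,\dots,l_k\in\{1,\dots,p\}$ take every value at least once. Then, for all $D_r\in\cA$ and $\phi_r\in\cO(\RR)$,
\begin{equation}\label{matched}
\sum_{\jj\in K_1\times\dots\times K_p}D_0\,Y_{j_{l_1}}(\phi_1)\,D_1\cdots Y_{j_{l_k}}(\phi_k)\,D_k\ \in\ \cA .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:alg}(c), applied to one $\phi_r$ at a time, we may assume $\phi_r=e_{\eta_r}$. Let
\[
\Omega=\Big\{\omega\in\RR^k:\ \sum_{r:\,l_r=l}\omega_r=0\text{ for each }l\Big\}.
\]
Consider the sequences $\mathbf i\in K_{l_1}\times\dots\times K_{l_k}$ that lie in a single network. Call $\mathbf i$ \emph{matched} if $i_r=i_{r'}$ whenever $l_r=l_{r'}$. The affine function $\zeta_{\mathbf i}=\sum_r\omega_rz_{i_r}$ is zero for all $\omega\in\Omega$ exactly when $\mathbf i$ is matched, because distinct signed neurons have distinct $z_j$. By avoiding finitely many proper subspaces, fix $\omega\in\Omega$ with $\zeta_{\mathbf i}\not\equiv0$ for every unmatched $\mathbf i$.

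For $\nu\in\cG^\perp$, $g\in\cG$ and real $s$,
\[
0=\big\langle\nu,D_0X_{K_{l_1}}(e_{\eta_1+s\omega_1})D_1\cdots X_{K_{l_k}}(e_{\eta_k+s\omega_k})D_kg\big\rangle
=\sum_{\mathbf i}\sum_q s^q\int e^{\ii s\zeta_{\mathbf i}}\psi_{\mathbf i,q}\,dx .
\]
The sums are finite, and the $\psi_{\mathbf i,q}$ are Schwartz functions independent of $s$. Sequences that meet both networks contribute nothing.

Terms with nonconstant $\zeta_{\mathbf i}$ tend to $0$ as $s\to\infty$. The remaining terms form a finite sum $\sum_\theta e^{\ii\theta s}p_\theta(s)$, with distinct real $\theta$ and polynomials $p_\theta$. This sum also tends to $0$, which forces every $p_\theta$ to vanish. Otherwise, division by the highest power of $s$ would give a nonzero trigonometric sum tending to $0$.

The polynomial $p_0$ is the contribution of the matched sequences. So $p_0(0)=0$ is the required identity for \eqref{matched}.
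\end{proof}

\begin{lem}[Propagation]\label{lem:prop}
Every neuron of $\cS$ belongs to an addressable set.
\end{lem}

\begin{proof}
For a constant vector $e$ on either component and $q\geq2$, we have
\begin{equation}\label{adq}
\ad(e\cdot\nabla)^qL=\sum_{j:\,w_j\cdot e>0}(w_j\cdot e)^q\,Y_j(a^{(q)}),
\end{equation}
where $j$ runs over the signed neurons of that component. Apply this to $N_i$. By Lemma \ref{lem:gain}, the signed neurons with any given positive gain for the $i$th input form an addressable set. Since $C\neq0$ and the $w_j$ span $\RR^d$, some neuron of $\cS$ lies in an addressable set.

Let $K$ be addressable. For $q\geq1$, the map $\mathcal E_qD=\sum_{k\in K}\ad(Y_k(1))^qD$ preserves $\cA$, by Lemma \ref{lem:phase} with $p=1$. Let $\mathcal W$ be the vector space of real weights $(m_j)$ such that $\sum_jm_jY_j(\phi)\in\cA$ for all $\phi$. For $\tau>0$, put
\[
m^\tau_j=\#\{k\in K:J_{jk}=\tau\}.
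\]
Formula \eqref{adq} and Lemma \ref{lem:gain}, applied to $\mathcal E_qL$, give $m^\tau\in\mathcal W$.

Next, $\mathcal E_qY_j(\phi)=\big(\sum_{k\in K}J_{jk}^q\big)Y_j(\phi^{(q)})$, and every element of $\cO(\RR)$ is the $q$th derivative of another. So $\mathcal W$ is stable under multiplication by $j\mapsto\sum_{k\in K}P(J_{jk})$, for any real polynomial $P$ with $P(0)=0$. By interpolation it is stable under multiplication by $m^\tau$. It therefore contains all positive powers of $m^\tau$. By interpolation again, it contains the indicator of $\{j:m_j^\tau>0\}$, so this set is addressable.

Hence, if $k\in K$ and $J_{lk}\ne0$, then $l$ or $-l$ lies in an addressable set, and so both do. Strong connectivity completes the proof.
\end{proof}

We now describe the parameters by algebraic relations. Let $\mathcal F$ be the free unital algebra on symbols $\mathsf L$, $\mathsf N_i$ and $\sX_l(\phi)$, where $1\le l\le n$ and $\phi\in\{\mathrm{id},a\}\cup\{e_\xi:\xi\in\RR\}$. Note that $e_0=1$. Put
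\[
\Pi=\sX_1(1)\cdots\sX_n(1).
\]
An $n$-tuple $\jj$ of signed neurons from a single network defines a homomorphism $\pi_\jj$ from $\mathcal F$ to the differential operators on that component, by
\[
\mathsf L\mapsto L,\qquad \mathsf N_i\mapsto N_i,\qquad \sX_l(\phi)\mapsto Y_{j_l}(\phi).
\]
Write $\pi$ for the homomorphism of the tuple $(1,\dots,n)$ of $\cS$. All these operators have real analytic coefficients. Such operators form a ring without zero divisors, since principal symbols multiply.

\begin{lem}[Relations]\label{lem:rel}
Suppose that $\ker\pi_\jj\subset\ker\pi$.
\begin{itemize}
\item[(a)] We have $j_k\neq\pm j_l$ for $k\neq l$, and $J_{j_lj_k}=J_{lk}$ for all $k,l$. The neurons $j_l$ and $l$ have the same input gains.
\item[(b)] Suppose also that the network of $\jj$ is irreducible and has $n$ neurons. Then there is an isomorphism $A_\jj$ from it to the network of $\cS$ such that $\pi_\jj(U)(g\circ A_\jj)=(\pi(U)g)\circ A_\jj$ for all $U\in\mathcal F$ and smooth $g$.
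\end{itemize}
\end{lem}

\begin{proof}
The hypothesis says that every relation valid under $\pi_\jj$ is valid under $\pi$. We put tildes on the matrices and the generator of the network of $\jj$.

(a) If $j_k=\pm j_l$, we have the relations $\sX_k(1)=\pm\sX_l(1)$ and $\sX_k(\mathrm{id})=\sX_l(\mathrm{id})$. Under $\pi$ they give $z_k=\pm z_l$, so $k=l$. The other claims follow from the relations
\[
[\sX_k(1),\sX_l(\mathrm{id})]=J_{j_lj_k}\sX_l(1),\qquad
[\mathsf N_i,\sX_l(\mathrm{id})]=(w_{j_l}\cdot\tilde c_i)\sX_l(1).
\]

(b) By (a), $\jj$ lists all neurons of its network. Linear relations among the $v_{j_l}$ are relations among the $\sX_l(1)$, so they hold among the $v_l$. Hence there is a surjective linear map $A$ with $Av_{j_l}=v_l$. Equality of the recurrent weights gives $A^Tw_l=w_{j_l}$. The $w_{j_l}$ span, so $A$ is injective. Equality of the input gains gives $A\tilde C=C$.

Let $\Pi_l$ be $\Pi$ with its $l$th factor omitted. Then
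\begin{equation}\label{mult}
\pi_\jj\big(\sX_l(\phi)\Pi_l\big)=\phi(z_{j_l})\,\pi_\jj(\Pi).
\end{equation}
Suppose that $\sum_l\alpha_lw_l=0$. Then $\sum_l\alpha_lw_{j_l}=0$, and we have the relation
\[
\sum_l\alpha_l\sX_l(\mathrm{id})\Pi_l=\Big(\sum_l\alpha_lb_{j_l}\Big)\Pi .
\]
Under $\pi$ it gives $\sum_l\alpha_l(b_{j_l}-b_l)=0$. So there is an $x_0$ with $b_{j_l}-b_l=w_l\cdot x_0$ for all $l$. The affine map $Tx=Ax+x_0$ satisfies $z_l\circ T=z_{j_l}$. It therefore conjugates $\pi_\jj$ to $\pi$ on all the symbols $\sX_l(\phi)$.

Every coefficient of $\tilde L$ is a linear combination of the functions $1$, $z_{j_l}$ and $a(z_{j_l})$. Every operator with constant coefficients is a polynomial in the $\partial_{j_l}$. By \eqref{mult}, there is thus a relation $\mathsf L\Pi=U$ in which $U$ involves only the symbols $\sX_l(\phi)$. Under $\pi$ it gives $L\,\pi(\Pi)=(T_*\tilde L)\,\pi(\Pi)$, and hence $L=T_*\tilde L$.

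Comparing coefficients, we get $\Sigma=A\tilde\Sigma A^T$ and $\Gamma(Ax+x_0)=A\tilde\Gamma x$. Since $\Gamma$ is invertible, $x_0=0$. So $A_\jj=A$ has the required properties.
\end{proof}

The last lemma concerns the network of $\cS$ alone. Let $\mathcal B$ be the unital algebra of operators on $\RR^d$ generated by the $Y_l(e_\xi)$, with $1\le l\le n$ and $\xi\in\RR$.

\begin{lem}[Cancellation]\label{lem:cancel}
Let $Q\neq0$ be a differential operator with real analytic coefficients in $\cO$. Take finitely many Schwartz functions $\mu_r$ and functions $g_r\in\cO_b$. Suppose that
\[
\sum_r\langle\mu_r,D_1QD_2g_r\rangle=0\qquad\text{for all }D_1,D_2\in\mathcal B .
\]
Then $\sum_r\mu_r(x)\nabla g_r(y)=0$ for all $x,y\in\RR^d$.
\end{lem}

\begin{proof}
Choose any neuron and give it the number $1$. Number the others in order of their graph distance to it. Then each $k\geq2$ has $J_{lk}\ne0$ for some $l<k$.

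For $\xi\in\RR^n$, put $\theta_k(\xi)=\sum_{l\le k}\xi_lw_l$, $\theta=\theta_n$, and $T_k=e^{\ii\xi_kw_k\cdot x}\partial_k\in\mathcal B$. Let $D_1(\xi)=T_1\cdots T_n$ and $D_2(\xi)=T_n\cdots T_1$. Direct computation gives
\begin{align*}
D_1(\xi)^*\mu&=(-1)^ne^{\ii\theta(\xi)\cdot x}\prod_{k=1}^n\big(\partial_k+\ii v_k\cdot\theta_k(\xi)\big)\mu,\\
D_2(\xi)g&=e^{\ii\theta(\xi)\cdot x}\prod_{k=1}^n\big(\partial_k+\ii v_k\cdot\theta_{k-1}(\xi)\big)g .
\end{align*}
For $k\ge2$, the linear forms $v_k\cdot\theta_k$ and $v_k\cdot\theta_{k-1}$ are nonzero, by our numbering. The map $\theta:\RR^n\to\RR^d$ is onto. Let $q(x,\cdot)$ be the principal symbol of $Q$. We can choose $\omega\in\RR^n$ so that $\omega_1\neq0$, none of these linear forms vanishes at $\omega$, and $q(\cdot,\theta(\omega))\not\equiv0$.

Apply the hypothesis to $D_1(\eta-s\omega)$ and $D_2(s\omega)$. The exponentials that depend on $s$ cancel, and we obtain a polynomial in $s$ that vanishes identically. Take the leading power of $s$ in each factor. The resulting coefficient is a nonzero constant times
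\[
\int e^{\ii\theta(\eta)\cdot x}\,q(x,\theta(\omega))\sum_r(D\mu_r)(x)\,\partial_1g_r(x)\,dx,
\]
where $D$ is the identity if $J_{11}\neq0$, and $D=\partial_1$ otherwise. This integral vanishes for every $\eta$. Fourier uniqueness and the analyticity of $q$ give $\sum_r(D\mu_r)\,\partial_1g_r=0$.

The $v_l$ span $\RR^d$, so $\mathcal B$ contains all operators with constant coefficients. We may therefore apply any fixed partial derivative to all the $g_r$ and repeat the argument. For fixed $x$, the analytic function $y\mapsto\sum_r(D\mu_r)(x)\,\partial_1g_r(y)$ thus vanishes to infinite order at $y=x$, and hence everywhere. Since $D$ is injective on Schwartz functions, $\sum_r\mu_r(x)\,\partial_1g_r(y)=0$. The first neuron was arbitrary and the $v_l$ span, so the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernels}}

The kernels are well defined and continuous by Lemma \ref{lem:smooth} and the facts stated before it. For $g\in C_b^\infty$, It\^o's formula applied to $P_{s-r}g(h_r)$ gives
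\[
\EE g(h_s)=\int P_sg\,d\rho+\sum_i\int_0^su^i_r\,\EE\big[N_iP_{s-r}g(h_r)\big]\,dr .
\]
Let $u$ vanish on $[t',t]$, where $t'<t$. Start with $s=t'$ and $g=P_{t-t'}f$, and iterate. With summation over repeated input indices, we obtain for every $p$
\[
F_t[u]=\sum_{k=0}^p\int_{0<s_1<\dots<s_k<t}R^{(k)}_{i_1\dots i_k}(s_1,s_2-s_1,\dots,t-s_k)\,u^{i_1}_{s_1}\cdots u^{i_k}_{s_k}\,ds+O(\|u\|_\infty^{p+1}).
\]
So $F_t$ determines each homogeneous term. Take $u$ to be a linear combination of $k$ bumps with disjoint supports, extract the part that is linear in each bump, and shrink the bumps to points. This recovers $R^{(k)}$. \qed

\subsection{Proof of Theorem \ref{thm:contain}}\label{sec:pf1}

Since $\cS$ is responsive, $C\neq0$, and Section \ref{sec:aux} applies. For $\delta>0$, let $\mu_\delta$ be the density of $\rho P_\delta$ on the first component of $\mathbb X$ and the density of $-\rho'P'_\delta$ on the second. Equality of the kernels says that $\mu_\delta\in\cG^\perp$. Let $g_\delta=P_\delta f\in\cG$.

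By Lemma \ref{lem:prop}, choose addressable sets $K_l\ni l$ for $1\le l\le n$. Let $\cT$ be the set of tuples in $K_1\times\dots\times K_n$ that lie in a single network. If $U$ belongs to the two-sided ideal of $\mathcal F$ generated by $\Pi$, then every word of $U$ contains every index $l$. So Lemma \ref{lem:phase} gives
\begin{equation}\label{sumT}
\sum_{\jj\in\cT}\langle\mu_\delta,\pi_\jj(U)g_\delta\rangle=0,
\end{equation}
where each pairing is taken on the component of $\jj$.

Let $\cT_0=\{\jj\in\cT:\ker\pi_\jj\subset\ker\pi\}$. Let $\cT_1$ and $\cT_2$ be the tuples of $\cT_0$ that lie in $\cS$ and in $\cS'$ respectively. Then $(1,\dots,n)\in\cT_1$. For each $\jj\in\cT\setminus\cT_0$, choose $U_\jj\in\ker\pi_\jj\setminus\ker\pi$, and let $U_0=\Pi\prod_\jj U_\jj$, with the factors in any order. There are no zero divisors, so $Q=\pi(U_0)\neq0$. Also $\pi_\jj(U_0)=0$ for $\jj\in\cT\setminus\cT_0$. None of these choices depends on $\delta$.

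Suppose that Lemma \ref{lem:rel}(b) applies to every $\jj\in\cT_0$. Take $U=U_1U_0U_2$ in \eqref{sumT}, with $U_1,U_2\in\mathcal F$ arbitrary, and transport each term to $\RR^d$ by $A_\jj$. We obtain the hypothesis of Lemma \ref{lem:cancel} for the pairs $\big((A_\jj)_*\mu_\delta,\ g_\delta\circ A_\jj^{-1}\big)$, $\jj\in\cT_0$. Integrate its conclusion from $0$ to $y$ and let $\delta\to0$. This gives, for every $y$,
\begin{equation}\label{tensor}
\sum_{\jj\in\cT_1}\big(f(A_\jj^{-1}y)-f(0)\big)(A_\jj)_*\rho=\sum_{\jj\in\cT_2}\big(f'(A_\jj^{-1}y)-f'(0)\big)(A_\jj)_*\rho',
\end{equation}
where $f$ and $f'$ again denote the two readouts.

This is an identity between finite sums of tensor products of a function and a measure. Let $P^u_{0,t}$ be the transition operator of \eqref{sde}, and apply the bilinear form $(g,\nu)\mapsto\int P^u_{0,t}g\,d\nu$. Each $A_\jj$ is an isomorphism, so
\begin{equation}\label{count}
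|\cT_1|\,\big(F_t[u]-f(0)\big)=|\cT_2|\,\big(F'_t[u]-f'(0)\big)\qquad\text{for all }t,u .
\end{equation}

If $\cT_2$ were empty, Lemma \ref{lem:rel}(b) would apply to all of $\cT_0$. Then \eqref{count} would make $F_t[u]$ constant, contrary to responsiveness. So there is a tuple $\jj\in\cT_2$, and Lemma \ref{lem:rel}(a) gives the required $n$ neurons of $\cS'$. Finally, $d'\ge\operatorname{rank}J'\geq\operatorname{rank}J=d$. \qed

\subsection{Proof of Theorem \ref{thm:unique} and Its Corollaries}

That (b) implies (a) is Proposition \ref{prop:kernels}. If (c) holds, apply the bilinear form above to \eqref{sym}. This gives $|G|(F_t[u]-f(0))=|G|(F'_t[u]-f'(0))$, and hence (b).

Assume (a). Suppose first that $n'\le n$ and $d'\le d$. Trimming an untrimmed network lowers its number of neurons, so Theorem \ref{thm:contain} shows that $\cS'$ is trimmed. It also shows that $n'=n$, $d'=d$, and $J'=J$ after a relabeling. Hence $\cS'$ is irreducible. So $\cS'$ is irreducible under either hypothesis, and Theorem \ref{thm:contain}, applied in both directions, gives $n'=n$.

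Now Lemma \ref{lem:rel}(b) applies to every tuple of $\cT_0$, so \eqref{tensor} and \eqref{count} hold. Since $\cT_2$ is not empty, the networks are isomorphic, and we identify them. Comparing a nonzero kernel of positive order in \eqref{count} gives $|\cT_1|=|\cT_2|$. Comparing the kernels of order zero then gives $f(0)=f'(0)$.

All the $A_\jj$ now lie in $G$. For $A\in G$, replace $y$ by $A^{-1}y$ in \eqref{tensor} and apply $A_*$. Summing over $A$ yields \eqref{sym}, which proves (c). If $G$ is trivial, taking total masses in \eqref{sym} gives $f=f'$. Since $f$ is not constant, $\rho=\rho'$ follows.

For standard networks the $v_j$ are the coordinate vectors, so an isomorphism is a signed permutation matrix. This proves Corollary \ref{cor:standard}.

An isomorphism carries the stationary path law of one network, and its time reversal, to those of the other. The entropy production rate is the relative entropy rate between these two laws, so it is preserved. If $G$ is trivial, the readouts and initial laws correspond as well. This proves Corollary \ref{cor:fluct}. \qed

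\subsection{Proof of Theorem \ref{thm:close}}

Fix $\delta>0$. In case (a), let $\mathcal K=\cH$ and $\ell(g)=P_\delta g(h_0)$. In case (b), let $\mathcal K$ be $\cH$ modulo the constants, and let $\ell(g)=\int NP_\delta g\,d\rho_\infty$. The operators $L$, $P_t$ and $NP_t$ act on $\mathcal K$, and $\ell$ is bounded. Every eigenvalue $\lambda$ of $L$ on $\mathcal K$ is simple and satisfies $\ell(E_\lambda f)\neq0$. Put
\[
S_k(t_0,\dots,t_k)=\ell(P_{t_0}NP_{t_1}\cdots NP_{t_k}f).
\]
In both cases we are given $S_0=S_0'$ and $S_1=S_1'$. Since $\delta$ is arbitrary, it suffices to prove $S_k=S_k'$ for all $k$.

The Laplace transform of $S_0$ continues to the meromorphic function $\ell((\zeta-L)^{-1}f)$, whose residue at $\lambda$ is $\ell(E_\lambda f)$. So $L$ and $L'$ have the same eigenvalues. Take residues also in the double Laplace transform of $S_1(t_0,1+t_1)$. For all eigenvalues $\lambda,\mu$, we find
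\begin{equation}\label{res}
\ell(E_\lambda f)=\ell'(E'_\lambda f'),\qquad \ell(E_\lambda NE_\mu f)=\ell'(E'_\lambda N'E'_\mu f').
\end{equation}

Consider the closed subspace
\[
\mathcal M=\{(g,g')\in\mathcal K\oplus\mathcal K':\ \ell(E_\lambda g)=\ell'(E'_\lambda g')\text{ for every }\lambda\}.
\]
It contains $(f,f')$, and it is invariant under the semigroup and the resolvents of $L\oplus L'$. The restriction of $L\oplus L'$ to $\mathcal M$ is thus densely defined, and it inherits the resolvent properties of Section \ref{sec:spec}. By simplicity and \eqref{res}, its generalized eigenvectors are the multiples of the vectors $\varphi_\mu=(E_\mu f,E'_\mu f')$. By Theorem \ref{thm:ds}, these span a dense subspace of $\mathcal M$.

The first identity in \eqref{res} now gives $\ell(g)=\ell'(g')$ on all of $\mathcal M$. The second shows that the bounded operator $NP_t\oplus N'P_t'$ maps each $\varphi_\mu$ into $\mathcal M$, so it preserves $\mathcal M$. Apply these operators and the semigroup repeatedly to $(f,f')$, and then apply $\ell$ and $\ell'$. The result is $S_k=S_k'$. \qed

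\subsection{Proof of Theorem \ref{thm:typical}}

In this subsection $\partial_j=\partial/\partial x_j$ and $\cV=\sum_ja(z_j)\partial_j$, so that the generator is $L_\epsilon=L_0+\epsilon\cV$. We write $c_k$ for the coordinates of $c$. By Theorem \ref{thm:kato},
\[
Z=\{(\epsilon,\lambda)\in\CC^2:\ \lambda\text{ is an eigenvalue of }L_\epsilon\}
\]
is a closed analytic curve. We use three standard properties of an irreducible analytic curve \cite{chirka}. Its proper analytic subsets are discrete. Its regular part remains connected when a closed discrete set is removed. Nonconstant holomorphic functions on it obey the maximum principle.

\begin{lem}\label{lem:branch}
Every irreducible component $Z_0$ of $Z$ meets $\{\epsilon=0\}$.
\end{lem}

\begin{proof}
We first show that on $Z$
\begin{equation}\label{parab}
|\operatorname{Im}\lambda|\le C_0|\epsilon|\sqrt{2|\lambda|}.
\end{equation}
Let $\varphi$ be a normalized eigenfunction and $q=\|(-L_0)^{1/2}\varphi\|^2$. By \eqref{subord}, $|\lambda+q|\le C_0|\epsilon|\sqrt q$. If $q\le2|\lambda|$, this gives \eqref{parab}. If $q>2|\lambda|$, it gives $\sqrt{2|\lambda|}\le\sqrt q\le2C_0|\epsilon|$, and then even $|\lambda|\le C_0|\epsilon|\sqrt{2|\lambda|}$.

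Suppose that $Z_0$ misses $\{\epsilon=0\}$. For $r>0$, the function $\Psi_r=(r^2-\lambda^2)/\epsilon$ is holomorphic on $Z_0$. It is not constant, because every component of a curve $\lambda^2+k\epsilon=r^2$ meets $\{\epsilon=0\}$.

Fix $(\epsilon_0,\lambda_0)\in Z_0$ and take $r>|\lambda_0|$. On the closed set $Z_0\cap\{|\lambda|\le r\}$, the function $\Psi_r$ is continuous and tends to $0$ as $|\epsilon|\to\infty$. So $|\Psi_r|$ attains its maximum on this set, and by the maximum principle it does so where $|\lambda|=r$. At such points $|r^2-\lambda^2|=2r|\operatorname{Im}\lambda|$. Hence \eqref{parab} gives
\[
|r^2-\lambda_0^2|\le2\sqrt2\,C_0|\epsilon_0|\,r^{3/2},
\]
which is false for large $r$.
\end{proof}

The eigenvalues $-\alpha\cdot\gamma$ of $L_0$ are simple, by the independence of the $\gamma_k$. The points of $Z$ at which the eigenvalue is not simple form an analytic subset. By Lemma \ref{lem:branch} this subset contains no component of $Z$, so it is discrete.

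Let $Z^\circ$ be the set of $(\epsilon,\lambda)\in Z$ for which both $\lambda$ and $0$ are simple eigenvalues of $L_\epsilon$. Then $Z\setminus Z^\circ$ is closed and discrete. For each component $Z_0$, the set $Z_0\cap Z^\circ$ is a connected Riemann surface that contains a point $(0,-\alpha\cdot\gamma)$. Here $\alpha\ne0$ unless $Z_0$ is the line $\lambda=0$. The spectral projection $E_{\epsilon,\lambda}$ is holomorphic on $Z^\circ$.

We claim that, for almost every $(W,b)$ and every $\alpha$, the following hold near $(0,-\alpha\cdot\gamma)$.
\begin{itemize}
\item[(i)] $E_{\epsilon,\lambda}f$ is not identically zero.
\item[(ii)] If $\alpha\neq0$, then $E_{\epsilon,0}NE_{\epsilon,\lambda}$ is not identically zero.
\end{itemize}

Put $I_q(w,s)=\int a^{(q)}(w\cdot x+s)\,\nu_0(dx)$. For $q\geq0$, this is a real analytic function of $s$. It is not constant, since the Fourier transform of its derivative is $(\ii\xi)^q\kappa(\xi)$ times a Gaussian. By Gaussian integration by parts, $\int fH_\alpha\,d\nu_0$ is a nonzero multiple of $w_1^\alpha I_{|\alpha|}(w_1,b_1)$. This is nonzero for almost every $(W,b)$, which proves (i).

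For (ii), let $\varphi_\epsilon$ be a holomorphic branch of eigenfunctions with $\varphi_0=H_\alpha$. Write $E_{\epsilon,0}g=\psi_\epsilon(g)1$. Then $\psi_\epsilon\circ L_\epsilon=0$, and $\psi_0$ is integration against $\nu_0$. We must show that $\psi_\epsilon(N\varphi_\epsilon)\not\equiv0$. If $\alpha$ is the $k$th unit vector and $c_k\ne0$, this holds at $\epsilon=0$. In all other cases, $\gamma_k\ne\alpha\cdot\gamma$ whenever $c_k\neq0$.

We have $L_0\varphi_\epsilon=\lambda\varphi_\epsilon-\epsilon\cV\varphi_\epsilon\in D((-L_0)^{1/2})$, so $\partial_k\varphi_\epsilon\in D(L_0)$. Differentiate the eigenvalue equation in $x_k$ and apply $\psi_\epsilon$:
\[
(\lambda+\gamma_k)\,\psi_\epsilon(\partial_k\varphi_\epsilon)=\epsilon\sum_jW_{jk}\,\psi_\epsilon\big(a'(z_j)\partial_j\varphi_\epsilon\big).
\]
It follows that
\[
\psi_\epsilon(N\varphi_\epsilon)=\epsilon\sum_j\Big(\sum_{k:\,c_k\neq0}\frac{c_kW_{jk}}{\gamma_k-\alpha\cdot\gamma}\Big)\int a'(z_j)\,\partial_jH_\alpha\,d\nu_0+O(\epsilon^2).
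\]
The integral vanishes if $\alpha_j=0$. Otherwise it is a nonzero monomial in $w_j$ times $I_{|\alpha|}(w_j,b_j)$. For almost every $W$, the coefficient of $\epsilon$ is therefore a nonempty sum of nonconstant analytic functions of separate variables $b_j$. It is nonzero for almost every $b$. There are countably many $\alpha$, so the claim is proved.

Fix such a pair $(W,b)$. By the identity theorem, the function in (i) has countably many zeros on each $Z_0\cap Z^\circ$. So does the function in (ii), except on the line $\lambda=0$. There are countably many components. Hence, for real $\epsilon$ outside a countable set, every eigenvalue is simple, every $E_\lambda f$ is nonzero, and $E_0NE_\lambda\ne0$ for $\lambda\neq0$. The projections have rank one, so condition (S) holds. The countably many nonzero analytic functions $E_\lambda f$ vanish only on a null set, so (T) holds for almost every $h_0$.

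For almost every $(W,b)$, the matrix $W$ is invertible with no zero entry, $w_1\cdot c\neq0$, and the $|b_j|$ are distinct and nonzero. For $\epsilon\neq0$ the network is then irreducible, and $G$ is trivial. In case (T), $R^{(1)}(0+,0+)=(w_1\cdot c)\,a'(z_1(h_0))$, which is nonzero for almost every $h_0$. In case (S), the generator has a nonzero eigenvalue by Theorem \ref{thm:ds}, and this eigenvalue is a pole of the Laplace transform of $R^{(1)}$. So the SRNN is responsive in both cases. \qed

\end{document}
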